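# Minimax Optimal Feature Selection via Balanced Dependence Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much predictive information must be lost when features are selected from a finite sample, and give a kernel filter that loses no more. Its criterion is a trace statistic in which the diagonal of the kernel matrix is balanced rather than deleted. It requires no assumption on the joint distribution of the features, and its error involves the square root of the degrees of freedom needed for learning. For selection among disjoint groups of features in the nonparametric regime, it attains the exact minimax constant for every bounded kernel and every law of the relevant features. For selecting any $t$ out of $d$ features with a Gaussian kernel, the distribution-free minimax loss is asymptotically $(4t\log d/m^2)^{1/3}$ with $m$ samples, whereas learning has error of order $m^{-1/2}$.

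## 1 Introduction

Suppose we observe $m$ independent copies of a pair $(x,y)$, where $x\in\mathcal X^d$ has features indexed by $\mathcal S=\{1,\dots,d\}$ and $y$ is a label. A filter method chooses a subset of the features before any predictor is trained. Song et al. (2007) proposed to do this by solving

$$\hat{\mathcal T}=\arg\max_{\mathcal T\subseteq\mathcal S,\ |\mathcal T|\le t}\mathcal Q(\mathcal T),\tag{1}$$

where $\mathcal Q$ estimates the Hilbert-Schmidt Independence Criterion (HSIC; Gretton et al., 2005) between $x_{\mathcal T}$ and $y$. A kernel $l(y,y')=\langle\psi(y),\psi(y')\rangle$ on the labels lets one method serve for classification and regression.

To judge a selector we need to say what it loses. Let $f(x)=\mathbb E[\psi(y)\mid x]$. The *deficiency* of a subset is

$$\Delta(\mathcal T)=\mathbb E\,\big\|f(x)-\mathbb E[f(x)\mid x_{\mathcal T}]\big\|^2 .\tag{2}$$

This is the increase in the best achievable squared error once the other features are discarded. No later learner can recover it, however much data it is given. For a characteristic label kernel, $\Delta(\mathcal T)=0$ exactly when $y$ is independent of $x$ given $x_{\mathcal T}$. We ask how small $\Delta(\hat{\mathcal T})$ can be made, and whether a filter can make it that small.

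**Feature Selection Criterion.** Song et al. required a criterion to detect every dependence and to be concentrated. HSIC does both, yet its population maximiser can omit necessary features (Liu and Ruan, 2024). We therefore impose two stronger conditions:

- **I:** A subset of large deficiency receives a low score, whatever the dependence among the features.
- **II:** A good subset receives a high score. Its error, relative to a baseline shared by all subsets, is of order $\sqrt N/m$, where $N$ is the number of degrees of freedom.

Learning costs $N/m$, so condition II asks for selection to be easier than learning.

**BKC.** We construct a Balanced Kernel Criterion (BKC) that meets both conditions. Suppose one of $M$ candidate subsets carries a regression function of kernel norm at most $R$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the kernel under the law of those features. For binary classification and for regression, we show that the deficiency of the selected subset is asymptotically at most

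$$\rho=\min_{\lambda\ge0}\Big\{R^2\lambda+\frac{2\sqrt{N(\lambda)\log M}}{m}\Big\},\qquad N(\lambda)=\sum_j\Big(1-\frac{\lambda}{\mu_j}\Big)_+^2,\tag{3}$$

where the sum runs over the nonzero eigenvalues. The method knows neither $R$ nor the $\mu_j$.

For disjoint candidates no selector improves on $\rho$ by any constant factor, even if the candidates are independent and their distribution is known. Arbitrary unknown dependence among the features therefore costs nothing to first order. When all subsets of size $t$ compete, the bound is tight within a factor $\sqrt t$ in general, and exactly tight in the standard Gaussian and Sobolev models.

## 2 A Balanced Measure of Dependence

Every kernel $k$ on the data is measurable, has a separable reproducing kernel Hilbert space (RKHS) $\mathcal F$, and satisfies $k(z,z)\le1$. The map $\psi$ takes values in a separable Hilbert space $\mathcal G$. We allow two kinds of labels, each with a noise scale $\sigma$.

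- **Scalar labels** ($\sigma=1$): $\psi(y)=y\in\mathbb R$, $|f|\le1$, and $\mathbb E[e^{s(y-f(x))}\mid x]\le e^{s^2/2}$ for all real $s$.
- **Kernel labels** ($\sigma=2$): $\|\psi(y)\|\le1$.

The noise distribution may depend on $x$. We write $f_i=f(x_i)$, $e_i=\psi(y_i)-f_i$ and $\mathbf L_{ij}=l(y_i,y_j)$.

Consider a statistic $\operatorname{tr}\mathbf{HL}$, where $\mathbf H$ is a smoothing matrix built from the features in $\mathcal T$. It contains the term $\sum_i\mathbf H_{ii}\|e_i\|^2$, which changes with $\mathcal T$ and is of the order of the degrees of freedom. Deleting the diagonal removes this term. However, it also removes $\sum_i\mathbf H_{ii}\|f_i\|^2$ from the signal, which can be just as large. The following theorem gives a zero diagonal without this damage. All proofs are in the appendix.

**Theorem 1 (Balancing).** *Let $\mathbf G\succeq0$ satisfy $\mathbf G_{ii}\le\theta\le1/3$, and put $\mathbf B=(\mathbf I+\mathbf G)^{-1}$. There is a unique diagonal $\mathbf D$ with entries in $[1-\theta,1]$ for which $\mathbf A=(\mathbf D+\mathbf G)^{-1}$ has unit diagonal. Moreover,*

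$$\mathbf B\preceq\mathbf A\preceq\frac{\mathbf B}{1-\theta},\qquad\|\mathbf I-\mathbf A\|_F\le\frac{1+\theta}{1-\theta}\,\|\mathbf I-\mathbf B\|_F.\tag{4}$$

A *configuration* $c=(\mathcal T,k,\lambda)$ consists of a subset, a kernel on $x_{\mathcal T}$, and a threshold $\lambda\ge3/m$. Let $\mathbf K$ be its kernel matrix and set

$$\theta=\frac1{m\lambda},\qquad\mathbf G=(\theta\mathbf K-\mathbf I)_+,$$

where the positive part acts on eigenvalues. Since $0\preceq\mathbf G\preceq\theta\mathbf K$, Theorem 1 applies. We define

$$\mathrm{BKC}(c)=\tfrac1m\operatorname{tr}\mathbf{WL},\qquad\mathbf W=\mathbf I-\mathbf A.\tag{5}$$

The matrix $\mathbf W$ has zero diagonal and does not depend on the labels. If $\hat\mu_j$ are the nonzero eigenvalues of $\mathbf K/m$, then

$$\hat N(c):=\|\mathbf I-\mathbf B\|_F^2=\sum_j\Big(1-\frac\lambda{\hat\mu_j}\Big)_+^2\le\frac4{27\lambda}.\tag{6}$$

The inequality uses $\sum_j\hat\mu_j\le1$ and $v(1-v)^2\le4/27$ on $[0,1]$.

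Scores will be compared with the baseline

$$Q_0=\tfrac1m\sum_i\big(\|\psi(y_i)\|^2-\|e_i\|^2\big).$$

This is unobservable and can fluctuate at scale $m^{-1/2}$. But it is the same for every configuration, so it cancels in any comparison.

**Property (I).** A high score certifies a small population deficiency. No smoothness is needed for this.

**Theorem 2 (BKC Detects Deficiency).** *Let $\theta\le\eta\le1/3$ and $u>0$. For every distribution, with probability at least $1-2e^{-u}$,*

$$Q_0-\mathrm{BKC}(c)\ \ge\ (1-\eta)^3\Delta(\mathcal T)-\frac{\sigma^2}{m}\Big(2\|\mathbf W\|_F\sqrt u+\frac{6u}\eta\Big).$$

**Property (II).** Conversely, a subset scores highly if $f$ is close to a function of moderate norm on it. Let $g$ range over the $\mathcal G$-valued RKHS $\mathcal F\otimes\mathcal G$, and put

$$J(c)=\inf_g\Big\{\Big(\tfrac1m\sum_i\|f_i-g(x_{i,\mathcal T})\|^2\Big)^{1/2}+\sqrt\lambda\,\|g\|\Big\}^2 .$$

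In particular $J(c)\le R^2\lambda$ when $f(x)=g(x_{\mathcal T})$ with $\|g\|\le R$.

**Theorem 3 (BKC is Concentrated).** *Let $\theta\le\eta\le1/3$ and $u>0$. Conditionally on $x_1,\dots,x_m$, with probability at least $1-e^{-u}$,*

$$Q_0-\mathrm{BKC}(c)\ \le\ \frac{J(c)}{(1-\eta)^2}+\frac{\sigma^2}{m}\Big(2\|\mathbf W\|_F\sqrt u+\frac{4u}\eta\Big).$$

**Simple Computation.** Starting from $\mathbf D=\mathbf I$, the simultaneous updates

$$\mathbf D_{ii}\leftarrow\mathbf D_{ii}+1-1/[(\mathbf D+\mathbf G)^{-1}]_{ii}$$

at least halve the maximum error in $\mathbf D$ at each step. One score thus needs an eigendecomposition and a logarithmic number of matrix inversions. There is no density estimation or sample splitting.

## 3 Feature Selection via BKC

We subtract from each score the amount by which chance could have inflated it, and then maximise.

> **Algorithm 1**
>
> **Input:** A finite set $\mathcal C$ of configurations, fixed in advance, and $\delta\in(0,1)$.
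>
> **Output:** A subset $\hat{\mathcal T}$.
>
> 1. Set $u_{\mathcal C}\leftarrow\log(3|\mathcal C|/\delta)$.
> 2. For each $c\in\mathcal C$, set $\mathcal Q(c)\leftarrow\mathrm{BKC}(c)-2\sigma^2\|\mathbf W\|_F\sqrt{u_{\mathcal C}}/m$.
> 3. Return the subset of a configuration that maximises $\mathcal Q$.

A subset may appear with several kernels, so the same maximisation also chooses kernel parameters. By the *default settings* we mean $\delta=1/\log m$, with each subset and kernel paired with every threshold

$$\lambda=\tfrac{\log m}{m}\big(1+\tfrac1{\log m}\big)^i\le2,\qquad i=0,1,\dots$$

Here $m\ge21$. There are $O(\log^2m)$ such thresholds, and all have $\theta\le1/\log m$.

**Theorem 4 (Oracle Inequality).** *Suppose every configuration has $\theta\le\eta\le1/3$, and let $u_0=\log(3/\delta)$. For every distribution, with probability at least $1-\delta$,*

$$(1-\eta)^5\Delta(\hat{\mathcal T})\le\min_{c\in\mathcal C}\Big\{J(c)+\frac{2\sigma^2}{m}\sqrt{\hat N(c)}\,\big(\sqrt{u_{\mathcal C}}+\sqrt{u_0}\big)\Big\}+\frac{10\sigma^2u_{\mathcal C}}{\eta m}.$$

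Only the best configuration contributes its complexity. The competitors enter through their number alone.

**Consistency.** Fix a family of subsets, with kernels whose spaces are dense in $L^2$, such as Gaussian kernels. At the smallest default threshold, the law of large numbers gives $J(c)\le\Delta(\mathcal T)+o_P(1)$. Also $\hat N(c)\le m$. Theorem 4, with $\eta$ arbitrarily small, then shows that $\hat{\mathcal T}$ minimises $\Delta$ over the family with probability tending to one. Thus the failure found by Liu and Ruan does not occur for BKC.

**Backward Elimination.** When each relevant feature contributes something that the others cannot replace, exhaustive search is unnecessary.

**Corollary 5 (Greedy Search).** *Suppose $\Delta(\mathcal S\setminus\{j\})\ge\gamma$ for all $j\in\mathcal T_*$. Suppose also that every configuration with $\mathcal T\supseteq\mathcal T_*$ represents $f$ with norm at most $R$. Let all configurations use $\lambda=\gamma/(10R^2)$. There is a universal constant $C$ such that, if*

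$$m\ge C\Big(\frac{R^2+u_{\mathcal C}}\gamma+\frac{R\sqrt{u_{\mathcal C}}}{\gamma^{3/2}}\Big),$$

*then with probability at least $1-\delta$ every configuration containing $\mathcal T_*$ scores above every configuration that does not.*

Applied to the $d$ sets $\mathcal S\setminus\{j\}$, this says that the first round of backward elimination ranks all relevant features ahead of all others. Applied to all $2^d$ subsets, it covers a complete run. Note that $R$ refers here to kernels on many features, and may grow with $d$.

## 4 Minimax Optimality

Consider a family of $M$ candidate subsets, each of size $t$, and a kernel $k$ on $\mathcal X^t$ with feature map $\phi$. Let $\nu$ be a distribution on $\mathcal X^t$, and let $\mu_j$ be the nonzero eigenvalues of $\Sigma=\mathbb E_\nu[\phi\otimes\phi]$. Fix $R\in(0,1]$.

The model $\mathcal P(\nu)$ contains all distributions for which some candidate $\mathcal T_*$ satisfies

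$$x_{\mathcal T_*}\sim\nu,\qquad f(x)=g(x_{\mathcal T_*}),\qquad\|g\|_{\mathcal F}\le R.$$

The remaining features are unrestricted. The results hold separately for binary labels $y\in\{\pm1\}$ and for regression with standard Gaussian noise. Both are scalar labels, so $\sigma=1$.

Put $\tau=2\sqrt{\log M}/m$. The quantity in (3) has the dual form

$$\rho=\sup\Big\{\sum_ja_j:\ a_j\ge0,\ \sum_j\frac{a_j}{\mu_j}\le R^2,\ \|a\|_2\le\tau\Big\},\tag{7}$$

where $a$ has finite support. Indeed, introducing a multiplier $\lambda$ for the constraint involving $R$ gives the dual function $R^2\lambda+\tau\sqrt{N(\lambda)}$. Slater's condition holds at $a=0$, so there is no duality gap and the minimum is attained.

We let $m\to\infty$ with $t$ and $R$ fixed. The kernel, $\nu$ and the candidates may vary with $m$, subject to

$$\frac{\log M}{\log\log m}\to\infty,\qquad\frac{m\rho}{\log M+\log m}\to\infty.\tag{8}$$

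The second condition says that the problem is nonparametric.

**Theorem 6 (BKC is Minimax Optimal).** *Assume (8), and let $\epsilon>0$.*

*(i) For any family of candidates, Algorithm 1 with the default settings satisfies*

$$\sup_{\mathcal P(\nu)}\Pr\{\Delta(\hat{\mathcal T})>(1+\epsilon)\rho\}\to0.\tag{9}$$

*(ii) If the candidates are pairwise disjoint, every selector $\tilde{\mathcal T}$ satisfies*

$$\sup_{\mathcal P(\nu)}\Pr\{\Delta(\tilde{\mathcal T})>(1-\epsilon)\rho\}\to1.\tag{10}$$

*This remains true if the selector is randomised and is told $R$ and the distribution of $x$.*

*(iii) If the candidates are all subsets of size $t$, then (10) holds with $\rho/\sqrt t$ in place of $\rho$.*

The lower bounds cover wrappers and embedded methods as well as filters. In two standard cases the factor $\sqrt t$ disappears and $\rho$ is explicit.

**Theorem 7 (Exact Constants for Subset Selection).** *Let the candidates be all subsets of size $t$, and let $\log d/\log\log m\to\infty$.*

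*(i) Let $k$ be a translation invariant kernel on $\mathbb R^t$ with $k(z,z)=1$ that vanishes at infinity, such as a Gaussian or Laplace kernel. Suppose $\log d=o(\sqrt m)$. Then (9) and (10) hold over the distribution-free model $\bigcup_\nu\mathcal P(\nu)$, with $\rho$ replaced by*

$$\rho_\infty=\Big(\frac{4R^2\,t\log d}{m^2}\Big)^{1/3}.$$

*(ii) Let $\nu$ be uniform on the $t$-dimensional torus. Let $k$ be a fixed translation invariant kernel whose Fourier coefficients are asymptotic to a positive multiple of $\|w\|^{-2s}$, with $s>t/2$. Then $\mu_j\sim c_0j^{-\alpha}$ for some $c_0>0$, where $\alpha=2s/t$. If $\log d=o(m^{1/(\alpha+1)})$, then (9) and (10) hold, and*

$$\rho\sim(2\alpha+1)\,(c_0R^2)^{\frac1{2\alpha+1}}\Big(\frac{2t\log d}{(\alpha+1)(2\alpha+1)\,m^2}\Big)^{\frac\alpha{2\alpha+1}}.$$

For comparison, learning $f$ with the correct features given has minimax squared error of order $m^{-1/2}$ in case (i). In case (ii) it has order $m^{-\alpha/(\alpha+1)}$ (cf. Caponnetto and De Vito, 2007). When $d$ is polynomial in $m$, selection is polynomially faster in both cases.

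There is also a lower bound of order $\rho$ that needs no asymptotics and applies to as few as two candidates.

**Proposition 8 (Finite Samples).** *Consider binary labels, any $m$, and $M\ge2$ disjoint candidates. For every selector there is a distribution in $\mathcal P(\nu)$ under which $\Delta(\tilde{\mathcal T})\ge(\rho-\tau)/3$ with probability at least $1-M^{-1/4}$.*

## 5 Connections to Other Approaches

**HSIC.** Apply Theorem 1 to $\mathbf G=\theta\mathbf K$ and let $\theta\to0$. Identity (11) below gives

$$\mathbf W=\theta(\mathbf K-\operatorname{diag}\mathbf K)+O(\theta^2).$$

To first order, balancing is therefore the deletion of the diagonal used in the unbiased HSIC estimator of Song et al. (2007). The higher order terms are what permit a comparison between subsets.

**Conditional covariance and nearest neighbours.** Fukumizu et al. (2009) and Chen et al. (2017) minimise a centred version of $\operatorname{tr}[(\mathbf I+\theta\mathbf K)^{-1}\mathbf L]$ and prove consistency. This is the closest kernel criterion to ours, but it retains the diagonal noise term. Nearest neighbour criteria (Devroye et al., 2018; Azadkia and Chatterjee, 2021) avoid that term, and their guarantees are of order $m^{-1/2}$ at best.

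**Minimax testing.** The extremal problem (7) and the weights $(1-\lambda/\mu_j)_+$ come from signal detection in Gaussian white noise (Ermakov, 1990; Ingster and Suslina, 2003), as does the strategy of our lower bounds. Ingster and Stepanova (2014) derive sharp selection boundaries for additive signals in that model. Comminges and Dalalyan (2012) obtain separation rates for variable selection in white noise, and treat regression with a known design density. These settings provide a known orthogonal basis in which the variables separate.

Testing rates are also attained by spectrally regularised two-sample tests (Hagrass et al., 2024). Lundborg et al. (2024) attain them for the significance of a given group of variables, under regularity conditions on the design. Our contribution is to reach the white noise boundary, including its constant, for selection under an arbitrary unknown design and a general kernel.

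**Ingredients.** Quadratic forms with zero diagonal are a standard remedy for unequal noise variances (e.g. Kline et al., 2020). Correlation matrices dominated by an inverse Gram matrix appear in discrepancy theory (Nikolov, 2013) and in experimental design (Harshaw et al., 2024). Theorem 1 is a two-sided version with a Frobenius bound. The proof of Theorem 2 uses an identity of Zhdanov and Kalnishkan (2013) and an online-to-batch argument (Cesa-Bianchi et al., 2004).

## 6 Variants of BKC

Only $\mathbf L$ and $\sigma$ change from one task to another.

**Binary classification.** Use $y\in\{\pm1\}$ and the linear kernel. Hoeffding's lemma gives $\sigma=1$, so the default settings leave nothing to tune.

**Multiclass classification.** Use $l(y,y')=1$ if $y=y'$ and $0$ otherwise. Then $\Delta$ is the increase in the optimal Brier score. The constants in Theorem 4 do not depend on the number of classes.

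**Regression.** The linear label kernel preserves the conditional mean. A Gaussian label kernel preserves the whole conditional distribution. Structured labels can be handled by any bounded kernel.

## 7 Conclusion

Once the kernel matrix is balanced, dependence maximisation is a statistically optimal way to select features. Its loss equals the signal strength needed merely to detect dependence in one of $M$ independent candidates, and this stays true under arbitrary dependence among the features. We have not determined the exact constant for overlapping subsets with a general kernel. Our guarantee for greedy search needs a margin, and we have not evaluated the method experimentally.

## Appendix

For $\mathbf h\in\mathcal G^m$ and a symmetric matrix $\mathbf M$, write $\mathbf h^\top\mathbf M\mathbf h=\sum_{ij}\mathbf M_{ij}\langle h_i,h_j\rangle$.

**Proof [Theorem 1].** For diagonal $\mathbf D$ with entries in $[1-\theta,1]$, let

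$$v_i(\mathbf D)=\min_{w\in\mathbb R^m:\ w_i=1}\Big\{w^\top\mathbf Gw+\sum_{j\ne i}\mathbf D_{jj}w_j^2\Big\}.$$

Any positive definite $\mathbf M$ has $\min_{w_i=1}w^\top\mathbf Mw=1/(\mathbf M^{-1})_{ii}$. Hence $1/\mathbf A_{ii}=\mathbf D_{ii}+v_i(\mathbf D)$. A unit diagonal therefore means that $\mathbf D$ is a fixed point of the map $\mathbf D_{ii}\mapsto1-v_i(\mathbf D)$.

We have $0\le v_i\le\mathbf G_{ii}\le\theta$, so the map preserves $[1-\theta,1]^m$. A minimiser satisfies $\sum_{j\ne i}w_j^2\le\theta/(1-\theta)\le1/2$. Inserting the minimiser for $\mathbf D$ into the problem for $\mathbf D'$, and conversely, gives

$$|v_i(\mathbf D)-v_i(\mathbf D')|\le\tfrac12\max_j|\mathbf D_{jj}-\mathbf D'_{jj}|.$$

The map is thus a contraction. This proves existence, uniqueness, and the convergence of the iteration in Section 2.

The first part of (4) follows from $(1-\theta)(\mathbf I+\mathbf G)\preceq\mathbf D+\mathbf G\preceq\mathbf I+\mathbf G$. For the second, put $\mathbf V=\mathbf I-\mathbf D$, $\mathbf H=\mathbf I-\mathbf B$ and $\mathbf W=\mathbf I-\mathbf A$. The identity $\mathbf A-\mathbf B=\mathbf{AVB}$ becomes

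$$\mathbf W=\mathbf H-\mathbf V+\mathbf{VH}+\mathbf{WVB}.\tag{11}$$

Take the Frobenius inner product with $\mathbf W$. The term $\langle\mathbf W,\mathbf V\rangle$ vanishes because $\mathbf W$ has zero diagonal. Since $\|\mathbf V\|\le\theta$ and $\|\mathbf B\|\le1$ in operator norm,

$$\|\mathbf W\|_F^2\le(1+\theta)\|\mathbf W\|_F\|\mathbf H\|_F+\theta\|\mathbf W\|_F^2.\qquad\blacksquare$$

**Proof [Theorems 2 and 3].** Put $\mathcal E=\mathbf f^\top\mathbf A\mathbf f$ and $b_i=\sum_j\mathbf A_{ij}f_j$. Expanding (5) and using $\mathbf A_{ii}=1$ gives

$$m\big(Q_0-\mathrm{BKC}(c)\big)=\mathcal E-Z,\qquad Z=\sum_{i\ne j}\mathbf W_{ij}\langle e_i,e_j\rangle-2\sum_i\langle e_i,b_i\rangle.\tag{12}$$

By (4), $0\preceq\mathbf A\preceq\frac32\mathbf I$. Thus $\|\mathbf W\|\le1$ and $\sum_i\|b_i\|^2\le\frac32\mathcal E$.

*The noise term.* Condition on $x_1,\dots,x_m$, and let $\xi_i$ be independent standard normal variables. Put $\tilde e_i=\xi_i$ for scalar labels and $\tilde e_i=2\xi_i\psi(y_i)$ for kernel labels. For every fixed $h\in\mathcal G$,

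$$\mathbb Ee^{\langle h,e_i\rangle}\le\mathbb Ee^{\langle h,\tilde e_i\rangle}.$$

For scalar labels this is the assumption. For kernel labels, symmetrisation and convexity bound the left side by $\mathbb E\cosh(2\langle h,\psi(y_i)\rangle)$, and we use $\cosh v\le e^{v^2/2}$.

The variable $Z$ is affine in each $e_i$ separately. We may therefore replace $e_i$ by $\tilde e_i$, one index at a time, without decreasing $\mathbb Ee^{sZ}$ for any real $s$. Given the labels, $Z/\sigma^2$ then takes the form $\xi^\top\mathbf W'\xi-2\xi^\top b'$, where $\|b'\|^2\le3\mathcal E/(2\sigma^2)$. Here $\mathbf W'$ is $\mathbf W$ for scalar labels and the entrywise product $\mathbf W\circ\mathbf L$ for kernel labels.

In both cases $\operatorname{tr}\mathbf W'=0$ and $\|\mathbf W'\|_F\le\|\mathbf W\|_F$. Also $\|\mathbf W'\|\le1$, by the Schur product theorem applied to $\mathbf I\pm\mathbf W$. For $|s|<1/2$, the logarithm of the Gaussian moment generating function is

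$$-\tfrac12\log\det(\mathbf I-2s\mathbf W')+2s^2b'^\top(\mathbf I-2s\mathbf W')^{-1}b'\le\frac{s^2v}{1-2|s|},$$

where $v=\|\mathbf W\|_F^2+3\mathcal E/\sigma^2$. Chernoff's method, as in Laurent and Massart (2000), gives $\Pr\{\pm Z/\sigma^2>2\sqrt{vu}+2u\}\le e^{-u}$. Finally, $2\sigma\sqrt{3u\mathcal E}\le\eta\mathcal E+3\sigma^2u/\eta$. So for either sign, with conditional probability at least $1-e^{-u}$,

$$\pm Z\le\eta\mathcal E+2\sigma^2\|\mathbf W\|_F\sqrt u+4\sigma^2u/\eta.\tag{13}$$

*Upper bound on $\mathcal E$.* The eigenvalues of $\mathbf B^{1/2}\mathbf K\mathbf B^{1/2}$ have the form $v/\max(1,\theta v)\le m\lambda$. Hence the values $\mathbf g$ of any $g$ at the sample points satisfy $\mathbf g^\top\mathbf B\mathbf g\le m\lambda\|g\|^2$. Since $\mathbf B\preceq\mathbf I$, the triangle inequality gives $\mathbf f^\top\mathbf B\mathbf f\le mJ(c)$. By (4), $\mathcal E\le mJ(c)/(1-\eta)$. Together with (12) and (13), this proves Theorem 3.

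*Lower bound on $\mathcal E$.* We have $\mathbf A\succeq\mathbf B\succeq(\mathbf I+\theta\mathbf K)^{-1}$. Factorise $\mathbf I+\theta\mathbf K=\mathbf C\operatorname{diag}(\pi)\mathbf C^\top$ with $\mathbf C$ unit lower triangular. The pivots satisfy $\pi_i\le1+\theta$, so

$$\mathcal E\ge\sum_i\frac{\|(\mathbf C^{-1}\mathbf f)_i\|^2}{\pi_i}\ge(1-\eta)\sum_i\|f_i-p_i\|^2,\qquad p_i=-\sum_{j<i}(\mathbf C^{-1})_{ij}f_j.$$

Row $i$ of $\mathbf C^{-1}$ depends only on the leading $i\times i$ block of $\mathbf K$. Given $x_1,\dots,x_{i-1}$, the vector $p_i$ is therefore a function of $x_{i,\mathcal T}$ alone.

Let $\bar p_i$ be its projection onto the unit ball, and put $\zeta_i=\|f_i-\bar p_i\|^2$. Then $\zeta_i\le\min\{4,\|f_i-p_i\|^2\}$. Conditional expectation minimises squared error, so $\mathbb E[\zeta_i\mid x_1,\dots,x_{i-1}]\ge\Delta(\mathcal T)$. On $[0,4]$ we have $e^{-\eta\zeta/2}\le1-\frac\eta2(1-\eta)\zeta$. Iterating conditional expectations yields

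$$\mathbb E\exp\Big(-\tfrac\eta2\sum_i\zeta_i\Big)\le\exp\Big(-\tfrac\eta2(1-\eta)\,m\Delta(\mathcal T)\Big).$$

By Markov's inequality, $\mathcal E\ge(1-\eta)^2m\Delta(\mathcal T)-2u/\eta$ with probability at least $1-e^{-u}$. Combining this with (12), (13) and $\sigma\ge1$ proves Theorem 2. ∎

**Proof [Theorem 4].** Apply Theorem 2 with $u=u_{\mathcal C}$ to every configuration. With probability at least $1-2\delta/3$, the maximiser $\hat c$ satisfies

$$Q_0-\mathcal Q(\hat c)\ge(1-\eta)^3\Delta(\hat{\mathcal T})-\frac{6\sigma^2u_{\mathcal C}}{\eta m}.$$

Let $c$ attain the minimum in the statement. It depends on the sample only through $x_1,\dots,x_m$, so Theorem 3 applies to it with $u=u_0$. With probability at least $1-\delta/3$,

$$Q_0-\mathcal Q(c)\le\frac{J(c)}{(1-\eta)^2}+\frac{2\sigma^2\|\mathbf W\|_F}{m}\big(\sqrt{u_{\mathcal C}}+\sqrt{u_0}\big)+\frac{4\sigma^2u_{\mathcal C}}{\eta m}.$$

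Now use $\mathcal Q(\hat c)\ge\mathcal Q(c)$ and the bound $\|\mathbf W\|_F\le(1-\eta)^{-2}\hat N(c)^{1/2}$ from (4). ∎

**Proof [Corollary 5].** Take $\eta=1/3$ and $u=u_{\mathcal C}$. For large $C$ we have $m\lambda\ge3$, and (4) and (6) give $\|\mathbf W\|_F\le\lambda^{-1/2}$. By Theorem 3, configurations containing $\mathcal T_*$ satisfy

$$Q_0-\mathcal Q\le\tfrac9{40}\gamma+\sigma^2\big(4\sqrt{u/\lambda}+12u\big)/m.$$

Every other subset has $\Delta\ge\gamma$, since removing features cannot decrease $\Delta$. For these, Theorem 2 gives $Q_0-\mathcal Q\ge\frac8{27}\gamma-18\sigma^2u/m$. All the bounds hold together with probability at least $1-\delta$. Since $\frac9{40}<\frac8{27}$, they separate the two groups when $C$ is large. ∎

**Proof [Theorem 6(i)].** We use the following operator Bernstein inequality (Tropp, 2015, Chapter 7; Minsker, 2017). Let $X_i$ be independent, centred, self-adjoint Hilbert-Schmidt operators with $\|X_i\|\le U$ and $\sum_i\mathbb EX_i^2\preceq V$. For $s\ge\|V\|^{1/2}+U/3$ and a universal $C$,

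$$\Pr\Big\{\lambda_{\max}\Big(\sum_iX_i\Big)>s\Big\}\le C\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{s^2/2}{\|V\|+Us/3}\Big).$$

Fix $\eta\le1/10$. Let $\lambda_*\le1$ attain (3), and put $\lambda=\lambda_*+\eta\rho$. Then $m\lambda/\log m\to\infty$.

Let $w_i=(\Sigma+\lambda)^{-1/2}\phi(x_{i,\mathcal T_*})$, and let $X_i$ be $w_i\otimes w_i$ minus its mean. We may take $U=1/\lambda$, $V=(m/\lambda)\Sigma(\Sigma+\lambda)^{-1}$ and $s=\eta m$. Since $\mu_1\ge\rho$, we have $\operatorname{tr}V/\|V\|\le1/\lambda+1/\mu_1\le m$ for large $m$. Outside an event of probability at most $Cme^{-\eta^2m\lambda/3}\to0$, the empirical second moment operator therefore satisfies $\hat\Sigma\preceq\Sigma+\eta(\Sigma+\lambda)$. Consequently

$$\hat\mu_j\le(1+2\eta)\max(\mu_j,\lambda)\quad\text{for all }j.$$

For large $m$ the default grid contains some $\lambda'\in[(1+2\eta)\lambda,(1+3\eta)\lambda]$. The configuration $c=(\mathcal T_*,k,\lambda')$ then has $\hat N(c)\le N(\lambda)\le N(\lambda_*)$ and $J(c)\le R^2\lambda'$.

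By (8), $u_{\mathcal C}\sim\log M$, $u_0=o(\log M)$ and $u_{\mathcal C}/m=o(\rho)$. Theorem 4 gives

$$(1-\eta)^5\Delta(\hat{\mathcal T})\le(1+3\eta)(1+\eta)\rho+o(\rho)$$

with probability tending to one, uniformly over $\mathcal P(\nu)$. Taking $\eta$ small proves (9). ∎

All the asymptotic lower bounds follow from one lemma.

**Lemma 9.** *Fix a distribution of $x$ under which candidates $\mathcal T_1,\dots,\mathcal T_{M'}$ each have marginal $\nu$. Let $h_j\in\mathcal F$ be orthonormal in $L^2(\nu)$, and let $\mu_j'>0$. Assume:*

*(a) $\|\sum_jw_jh_j\|_{\mathcal F}^2\le\sum_jw_j^2/\mu_j'$ for all finitely supported $w$.*

*(b) For each candidate $\mathcal T$, all but at most $t$ indices $\beta$ satisfy $\mathbb E[h_j(x_{\mathcal T_\beta})\mid x_{\mathcal T}]=0$ for every $j$.*

*Put $r=\log M'$, and let $\rho'$ be (7) computed from $\mu'$ and $\tau'=2\sqrt r/m$. If $r\to\infty$ and $m\rho'/r\to\infty$, then (10) holds with $\rho'$ in place of $\rho$.*

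**Proof.** Fix a small $\epsilon>0$, and take a feasible $a$ with $\sum_ja_j\ge(1-\epsilon)\rho'$. Set to zero the entries with $\mu_j'<\epsilon\rho'$, and those with $a_j>\tau'^2/(\epsilon\rho')$. By the two constraints, each deletion costs at most $\epsilon\rho'$. After multiplying by $1-\epsilon$ we have

$$(1-4\epsilon)\rho'\le\sum_ja_j\le\rho',\qquad\sum_j\frac{a_j}{\mu_j'}\le(1-\epsilon)R^2,\qquad\|a\|_2\le(1-\epsilon)\tau',$$

and $\kappa:=\max_ja_j/\mu_j'\le(\tau'/(\epsilon\rho'))^2\to0$.

*The prior.* Let $g=\sum_j\xi_j\sqrt{a_j}\,h_j$ with independent standard normal $\xi_j$. Under $P_0$ the labels have regression function zero. Under $P_\beta$ we draw $g$ and use the regression function $g(x_{\mathcal T_\beta})$ if $\|g\|_{\mathcal F}\le R$, and zero otherwise. Write $z_i=x_{i,\mathcal T_\beta}$ and $g_i=g(z_i)$. The estimates below do not depend on $\beta$.

Since $k(z,z)\le1$, assumption (a) implies $\sum_j\mu_j'h_j(z)^2\le1$. Thus $v(z)=\sum_ja_jh_j(z)^2$ satisfies $v\le\kappa$ and $\mathbb E_\nu v\le\rho'$. It follows that

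$$\mathbb E\sum_i|g_i|^3\le2m\sqrt\kappa\,\rho'\le4\sqrt r/\epsilon.$$

The variances of $\sum_j\xi_j^2a_j/\mu_j'$ and $\sum_j\xi_j^2a_j$ are at most $2\kappa$ and $2\tau'^2=o(\rho'^2)$, respectively. By the inequalities of Chebyshev and Markov, the event

$$\mathcal A=\Big\{\|g\|_{\mathcal F}\le R,\quad\|g\|_{L^2(\nu)}^2>(1-5\epsilon)\rho',\quad\sum_i|g_i|^3\le r^{3/4}\Big\}$$

has probability tending to one.

Given the features, $\mathbf g$ is Gaussian. Its covariance $\boldsymbol\Gamma$ is the Gram matrix of the vectors $q_i=(\sqrt{a_j}h_j(z_i))_j$. We have $\|\boldsymbol\Gamma\|_F=\|\sum_iq_iq_i^\top\|_F$ and

$$\mathbb E\Big\|\sum_iq_iq_i^\top-m\operatorname{diag}(a)\Big\|_F^2\le m\,\mathbb E_\nu v^2\le m\kappa\rho'\le\frac{4r}{\epsilon^2m\rho'}\to0.$$

Hence $\|\boldsymbol\Gamma\|_F\le2(1-\epsilon)\sqrt r+o_P(1)$.

*The likelihood ratio.* For fixed $g$, the likelihood ratio against $P_0$ is $\prod_i(1+y_ig_i)$ for binary labels and $\exp\sum_i(y_ig_i-g_i^2/2)$ for Gaussian noise. Recall that $\log(1+w)\le w-w^2/2+|w|^3/3$. In both cases, the prior average of the likelihood ratio over $\mathcal A$ is therefore at most $\exp(\Psi+r^{3/4})$, where

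$$\Psi=\log\mathbb E_g\,e^{\mathbf y^\top\mathbf g-\|\mathbf g\|^2/2}=\tfrac12\mathbf y^\top\mathbf P\mathbf y-\tfrac12\log\det(\mathbf I+\boldsymbol\Gamma),\qquad\mathbf P=\boldsymbol\Gamma(\mathbf I+\boldsymbol\Gamma)^{-1}.$$

We bound $\Psi$ under $P_\beta$. On $\{\|g\|_{\mathcal F}\le R\}$ we have $\mathbf y=\mathbf g+\mathbf e$. Given $g$ and the features, the $e_i$ are independent and centred, with variance at most $1$ and fourth moment at most $4$. Since $0\preceq\mathbf P\preceq\mathbf I$ and $\|\mathbf P\|_F\le\|\boldsymbol\Gamma\|_F$, the three terms of $\mathbf y^\top\mathbf P\mathbf y$ behave as follows.

- Given the features, $\mathbf g^\top\mathbf P\mathbf g$ has mean $\operatorname{tr}\mathbf P\boldsymbol\Gamma\le\|\boldsymbol\Gamma\|_F^2$ and variance at most $2\|\boldsymbol\Gamma\|_F^2$.
- Given also $g$, the term $\mathbf e^\top\mathbf P\mathbf g$ is centred, with variance at most $\mathbf g^\top\mathbf P\mathbf g=O_P(r)$.
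- Under the same conditioning, $\mathbf e^\top\mathbf P\mathbf e$ has mean at most $\operatorname{tr}\mathbf P$ and variance at most $4\|\boldsymbol\Gamma\|_F^2$.

Using $\mathbf P\boldsymbol\Gamma+\mathbf P=\boldsymbol\Gamma$, and $w-\log(1+w)\le w^2/2$ for $w\ge0$, we obtain

$$\Psi\le\tfrac14\|\boldsymbol\Gamma\|_F^2+O_P(\sqrt r)\le(1-\epsilon)^2r+O_P(\sqrt r).$$

So $\mathcal A'=\mathcal A\cap\{\Psi\le(1-\epsilon)r\}$ has $P_\beta$-probability tending to one.

*The selector.* Let $F_\beta$ be the event that $\beta$ is an exceptional index in (b) for the selected subset. Then $\sum_\beta P_0(F_\beta)\le t$. A change of measure gives

$$\frac1{M'}\sum_\beta P_\beta(F_\beta\cap\mathcal A')\le\frac t{M'}\,e^{(1-\epsilon)r+r^{3/4}}\to0.$$

On $\mathcal A'\setminus F_\beta$ the distribution belongs to $\mathcal P(\nu)$, and $\Delta(\tilde{\mathcal T})=\|g\|_{L^2(\nu)}^2>(1-5\epsilon)\rho'$. The supremum over the model is at least the prior average, and $\epsilon$ is arbitrary. ∎

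**Proof [Theorem 6(ii) and (iii)].** The functions in $\mathcal F$ with $\nu$-mean zero form a closed subspace of codimension at most one. Let $\mu_j'$ be the nonzero eigenvalues of the compression of $\Sigma$ to this subspace, and let $h_j$ be the eigenfunctions normalised in $L^2(\nu)$. Then (a) holds. By interlacing, $\mu_j'\ge\mu_{j+1}$. Dropping $a_1\le\tau$ in (7) and rescaling shows that, for $M'\le M$,

$$\rho'\ge\sqrt{\log M'/\log M}\;(\rho-\tau).$$

Also $\tau=o(\rho)$ by (8).

For (ii), make the $M$ candidates independent, each with law $\nu$, and set any remaining features to a constant. Then (b) holds with $M'=M$. For (iii), do the same with $M'=\lfloor d/t\rfloor$ disjoint blocks. A subset of size $t$ meets at most $t$ blocks, and $\log M'/\log M\to1/t$. Lemma 9 gives both claims. ∎

**Proof [Theorem 7].** Here $\log M\sim t\log d$. For both lower bounds we take independent features with a common law $\nu_0$. We use functions $h_j$ that integrate to zero in each of their $t$ arguments. Any candidate other than $\mathcal T_\beta$ omits one of these arguments, so (b) holds with $M'=M$.

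(i) For the upper bound, use (6) in Theorem 4, with a grid point $\lambda\sim\rho_\infty/(3R^2)$. Since $\rho_\infty^3\sim R^2\tau^2$,

$$R^2\lambda+\tau\sqrt{4/(27\lambda)}\sim\tfrac13\rho_\infty+\tfrac23\rho_\infty.$$

The last term in Theorem 4 is $o(\rho_\infty)$ because $\log d=o(\sqrt m)$. None of these bounds depends on $\nu$.

For the lower bound, let $n=\lceil(R^2/\rho_\infty)^{1/t}\rceil$, which tends to infinity. Let $\nu_0$ be uniform on $n$ points, spaced so widely that the kernel matrix of the product grid is at least $(1-1/n)\mathbf I$. The functions on the grid that integrate to zero in each argument form a space of dimension $(n-1)^t$. Extend an orthonormal basis of this space by minimum norm interpolation. Then (a) holds with $\mu_j'=(1-1/n)n^{-t}$, and

$$\rho'=\min\{R^2(1-1/n)n^{-t},\ \tau(n-1)^{t/2}\}\sim\rho_\infty.$$

Lemma 9 applies.

(ii) Counting lattice points in a ball gives $\mu_j\sim c_0j^{-\alpha}$. As $\lambda\to0$,

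$$N(\lambda)\sim\Big(\frac{c_0}\lambda\Big)^{1/\alpha}\int_0^1(1-v^\alpha)^2\,dv=\Big(\frac{c_0}\lambda\Big)^{1/\alpha}\frac{2\alpha^2}{(\alpha+1)(2\alpha+1)}.$$

Minimising in (3) gives the stated formula, and the conditions on $d$ imply (8). So Theorem 6(i) gives (9).

For (10), let $h_j$ be the normalised sines and cosines whose frequency $w\in\mathbb Z^t$ has no zero coordinate. These are eigenfunctions, and they integrate to zero in each argument. The omitted frequencies form a vanishing fraction of any large ball. Hence $\mu_j'\sim c_0j^{-\alpha}$ and $\rho'\sim\rho$, and Lemma 9 applies. ∎

**Proof [Proposition 8].** We may assume $\rho>\tau$. Use the design and functions from the proof of Theorem 6(ii). Halving a nearly optimal sequence in (7) gives a feasible $a$ with $\sum_ja_j\ge(\rho-\tau)/3$ and $\|a\|_2\le\tau/2$. Let $g=\sum_j\omega_j\sqrt{a_j}\,h_j$ with independent random signs $\omega_j$. Let $P_\beta$ be the resulting mixture when $\mathcal T_\beta$ is relevant, and let $P_0$ have regression function zero. With $\omega'$ an independent copy of $\omega$,

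$$\mathbb E_0\Big(\frac{dP_\beta}{dP_0}\Big)^2=\mathbb E\Big(1+\sum_j\omega_j\omega_j'a_j\Big)^m\le\prod_j\cosh(ma_j)\le e^{m^2\tau^2/8}=\sqrt M.$$

Two applications of the Cauchy–Schwarz inequality give $M^{-1}\sum_\beta P_\beta(\tilde{\mathcal T}=\mathcal T_\beta)\le M^{-1/4}$. Every wrong candidate has deficiency $\sum_ja_j$. ∎
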